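# Undetectable Manipulation of an Ascending Auction under Price Rigidities

Claude

*Autonomous unpublished manuscript*

## Abstract

The mechanism MAPR of Huang, Lou and Wen raises the prices of over-demanded items and draws lots when a price reaches its upper bound. Its authors model an undetectable manipulation as one false value function. We ask whether this is without loss, since the seller sees only one run and a buyer may adapt to the lotteries. It is not. If the seller picks lottery items in a fixed order, there are markets in which adaptive undetectable bidding earns almost 1 and every value function earns almost 0. For every deterministic polynomial-time tie-breaking rule, with price ranges in unary and the other buyers sincere and known, deciding whether a given expected profit is attainable is PSPACE-complete for adaptive manipulation and $\mathrm{NP}^{\mathrm{PP}}$-complete for value functions. We also prove the conjecture that finding an optimal value function is NP-hard. In these results the number of buyers is part of the input.

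## 1 Introduction

When indivisible resources such as houses are sold under price ceilings, prices alone may fail to clear the market, and some items must be rationed. A natural response is to run the ascending auction of [Demange *et al.*, 1986] and hold a lottery whenever an over-demanded item can become no more expensive. This procedure was proposed in [Talman and Yang, 2008], and it yields a core allocation [Andersson *et al.*, 2015]. [Huang *et al.*, 2014] gave it an algorithmic form, called MAPR.

Unlike the priority-based rule of [Andersson and Svensson, 2014], which is non-manipulable at almost all profiles, MAPR can reward a buyer who lies. Huang *et al.* proved that sincerity is optimal with two buyers, and conjectured that optimal manipulation is NP-hard with more. They noted that the seller can detect reports that fit no value function, and so they defined a strategy to be a value function. The same consistency test underlies revealed-preference activity rules [Ausubel and Baranov, 2020].

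We ask: *must a buyer who is never detected behave as if she had one value function?* Without lotteries she must, since there is only one run. With lotteries each run needs an explanation, but different runs may have different explanations. To our knowledge this freedom has not been studied.

The closest complexity results we know concern allocation without prices. The probabilities of random serial dictatorship are #P-complete to compute [Aziz *et al.*, 2013; Saban and Sethuraman, 2015]. In sequential allocation, manipulation by one agent is NP-complete [Aziz *et al.*, 2017], and equilibrium play by many agents is PSPACE-hard [Kalinowski *et al.*, 2013]. We obtain PSPACE-hardness with a single strategic unit-demand buyer.

Our contributions, all for markets with an unbounded number of buyers, are the following.

- If lottery items are picked in a fixed order, there are markets with $O(r^2)$ buyers where undetectable bidding earns at least $1-2^{-r}$ and every value function earns at most $2^{1-r}$.
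- For every deterministic polynomial-time rule of the seller and unary price ranges, the threshold problems for sincere, fixed and adaptive bidding are complete for PP, $\mathrm{NP}^{\mathrm{PP}}$ and PSPACE respectively. Finding an optimal value function is PP-hard, which proves the conjecture.
- With all buyers sincere, it is PSPACE-hard to optimize an item's expected price over the seller's rules.

All three follow from one construction, in which MAPR plays an arbitrary game against nature [Papadimitriou, 1985]. It evaluates a circuit by a walk that always moves to the first unused place on a list, an idea taken from P-completeness proofs for greedy search [Reif, 1985; Anderson and Mayr, 1987]. The main work is to make the simulation survive every tie-breaking rule and every undetectable deviation.

First, we recall MAPR. Second, we define adaptive manipulation. Third, we turn games into economies. Fourth, we analyze the runs of MAPR on these economies. Fifth, we compute the expected profits. Sixth, we derive the complexity results. Finally, we conclude.

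## 2 Preliminaries

There is a set $N=\{1,\dots,n\}$ of buyers and a finite set $X$ of items. The dummy item $o\in X$ has price 0 and is always available to everybody. The other items are *real*. Each price $\mathbf p_a$ is an integer in an interval $[\underline{\mathbf p}_a,\overline{\mathbf p}_a]$ with endpoints in $\mathbb Z_+$. A *value function* is a map $u:X\to\mathbb Z_+$ with $u(o)=0$. Buyer $i$ has true value function $u_i$, and her profit from buying $a$ is $u_i(a)-\mathbf p_a$.

Given nonempty demands $D_i\subseteq X$, a set $Z$ of real items is *over-demanded* if $|\{i: D_i\subseteq Z\}|>|Z|$. MAPR starts at $\underline{\mathbf p}$ with all buyers active, and repeats the following round.

1. The seller announces $\mathbf p$. Each active buyer $i$ reports a nonempty set $D_i$ of unsold items.
2. If no set is over-demanded, each active buyer $i$ buys an item of $D_i$, no real item being sold twice, and MAPR stops.
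3. Otherwise the seller chooses a minimal over-demanded set $X_{min}$. If none of its prices is at its upper bound, they all rise by 1.
4. Otherwise the seller picks an item $a\in X_{min}$ at its upper bound. The *entrants* $\{i: a\in D_i\subseteq X_{min}\}$ draw fair lots. The winner buys $a$ and leaves.

A buyer *follows* $u$ if she always reports the set of unsold items maximizing $u(a)-\mathbf p_a$. She is *sincere* if she follows her true value function. In the original protocol, a buyer who names a sold item is told so and reports again. We have merged this exchange into step 1.

A *rule* makes the seller's choices in steps 2–4 as a deterministic function of the history. It is *efficient* if it runs in polynomial time, as the MODS and RM subroutines of [Huang *et al.*, 2014] do. It is *ordered* if step 4 always picks the first eligible item in some fixed order of $X$.

As in that paper, the size of an instance includes $\sum_a(\overline{\mathbf p}_a-\underline{\mathbf p}_a)$, so runs have polynomial length. All values and prices in our reductions are polynomially bounded.

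We need two facts about over-demanded sets. The first is a case of Lemma 2 of [Huang *et al.*, 2014].

**Lemma 1.**
*(a) Each item of a minimal over-demanded set $Z$ is demanded by at least two buyers whose demands lie in $Z$.*

*(b) Suppose all buyers except $w$ are matched to distinct real items that they demand. Then a set $Z$ of real items is over-demanded if and only if $D_w\subseteq Z$ and every item of $Z$ is matched to a buyer whose demand lies in $Z$.*

**Proof.** (a) Otherwise deleting the item leaves an over-demanded set. (b) A matched buyer whose demand lies in $Z$ is matched into $Z$. So there are at most $|Z|$ such buyers, and the count exceeds $|Z|$ exactly in the stated case. □

## 3 Safe Plans

Let buyer 1 be the manipulator. She knows the instance and the rule, and the other buyers are sincere. A *plan* gives her report as a function of the history. A plan is *safe* if, for every run that it can produce, there is a value function that she follows throughout that run.

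We write SIN for her expected profit when she is sincere, FIX for the maximum over value functions, and ADA for the maximum over safe plans. Clearly $\mathrm{SIN}\le\mathrm{FIX}\le\mathrm{ADA}$.

A plan may use the whole history, but the plans we construct use only the sequence of announced price vectors. Our separation and hardness results therefore also hold when buyer 1 sees only her own messages.

**Example 1.** Items $h,s$ have prices in $[0,20]$, and items $a,b$ have price 0. The values are in Table 1.

| buyer | $h$ | $s$ | $a$ | $b$ |
|---|---|---|---|---|
| 1 | 10 | 0 | 0 | 2 |
| 2 | 6 | 0 | 5 | 0 |
| 3 | 15 | 15 | 30 | 12 |
| 4 | 0 | 30 | 0 | 0 |
| 5 | 15 | 0 | 0 | 30 |

*Table 1: Values in Example 1*

At $\mathbf p_h=1$, buyers 2 and 3 draw lots for $a$. If 3 wins, a sincere buyer 1 gets $h$ at price 6. If 2 wins, the price of $s$ starts to rise, $b$ is sold at $\mathbf p_h=3$, and buyer 1 ends with nothing. So $\mathrm{SIN}=2$.

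Now let buyer 1 act as if $b$ were worth 8, but only after she sees $\mathbf p_s$ rise. This is safe. In that branch she draws lots with buyer 5 for $b$ at $\mathbf p_h=2$, so her expected profit is $(4+1)/2=2.5$. Following the same false value function from the start would put her in this lottery in both branches, and would give only $(3+1)/2=2$.

The next lemma says that a safe buyer cannot drop an item at will.

**Lemma 2.** *Let buyer 1 use a safe plan and demand $a$ in some round. Suppose that in this round either $\mathbf p_a$ does not rise or all prices in $D_1$ rise. If she is still active and $a$ is still unsold, she demands $a$ in the next round.*

**Proof.** Take a value function that explains the run. In the first case no item gains on $a$. In the second case only items outside $D_1$ gain on $a$. They gain at most 1, and by integrality they were at least 1 behind. □

## 4 Games against Nature as Economies

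A *game* $G$ is a Boolean circuit $C$ on variables $z_1,\dots,z_q$, which are set in this order. A *chance* variable is set by a fair coin. A *choice* variable is set by a player who sees the earlier variables. Let $\mathrm{val}(G)$ be the largest probability of $C(z)=1$ that the player can achieve. Let $\mathrm{val}_0(G)$ be the largest such probability when all choices are fixed in advance.

Push the negations of $C$ to its inputs and write its gates as Horn clauses $B_j\to c_j$, numbered $j=q+1,\dots,L-1$. The atoms are the literals and the gates. An AND gate gives one clause, and an OR gate gives one clause per input. We order the clauses so that those with head $c$ precede those with $c$ in the body. Starting from the true literals, one pass through the clauses derives the output atom $out$ if and only if $C(z)=1$.

Put $B_L=\{out\}$. By adding clauses with a new, unused head, we arrange that $z_i$ and $\neg z_i$ occur in different, positive numbers of bodies.

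Fix $k\ge1$, and let $T=3L$ and $H=T+2$. We define an economy $E(G,k)$.

**Items.** The *flexible* items have prices in $[0,H]$. They are a *hub* $h$ and, for each choice variable $z_i$, a *decoy* $d_i$. All other real items have price fixed at 0 and are partitioned into *blocks*:

- $S_j$ for $1\le j\le L$;
- $Y_i$ for $1\le i\le q$;
- $W_{c,j}$ for $q<j\le L$ and $c\in B_j$.

If $z_i$ is a chance variable, $Y_i$ consists of one item $y_i$, called a *coin*. Every other block has $k$ items. We write $W_c$ for the list of blocks $W_{c,j}$ in *decreasing* order of $j$.

**Buyers.** Buyer 1 values $h$ at $T+1$ and everything else at 0. For each real item there is one more buyer, its *tenant*, for whom that item is *home*. These names carry no rights in the auction. Define
$$\beta(h)=H,\qquad \beta(a)=H-3j\quad(a\in S_j),\qquad \beta(a)=0\ \text{ otherwise}.$$

The tenant of $h$ has value function $\beta$. Every other tenant has a *route* $Z_0,Z_1,\dots,Z_s$, where $Z_0$ contains only her home and the rest is given in Table 2. An item that first appears in $Z_r$ is worth $2H+1+s-r$ to her. Items off her route are valued by $\beta$, except that tenants of $S_L$ value them at 0.

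| home in | $Z_1,\dots,Z_s$ |
|---|---|
| $S_i$, $i\le q$ | $S_i,\ Y_i,\ W_{z_i}$ |
| $S_j$, $q<j<L$ | $S_j$, the blocks $W_{c,j}$ with $c\in B_j$, then $W_{c_j}$ |
| $S_L$ | $S_L,\ W_{out,L}$ |
| $Y_i$, chance | $Y_i,\ W_{\neg z_i}$ |
| $Y_i$, choice | $Y_i,\ \{d_i\}$ |
| $\{d_i\}$ | $Y_i,\ W_{\neg z_i}$ |
| $W_{c,j}$ | the part of $W_c$ from $W_{c,j}$ onward |

*Table 2: Routes*

The tenant of an unsold block item is always active and demands only her home.

There is one more buyer than there are real items, and displaced tenants carry this excess through the blocks. Selling out $W_c$ records that $c$ is true. The price of $h$ serves as a clock. Buyer 1 sets $z_i=1$ by feigning interest in $d_i$ early enough.

## 5 Runs of MAPR

In this section we fix any rule and any safe plan on $E(G,k)$. By *sincere buyers* we mean the buyers other than 1.

Each item is put to a lottery at most once. So we may draw in advance independent uniform numbers $U_a\in[0,1)$, one for each real item. In a lottery for $a$ with $r$ entrants, list the tenant of $a$ first, buyer 1 next, and the others by index, omitting non-entrants. The entrant in position $\lfloor rU_a\rfloor+1$ wins. Call $a$ *firm* if $U_a<1/2$, and *loose* otherwise.

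With this representation, buyer 1 cannot change a contest between two sincere buyers unless she wins it.

**Lemma 3.** *Consider a lottery for a block item, entered by its tenant, at most one other sincere buyer (the challenger), and possibly buyer 1. Suppose buyer 1 does not win. If the item is firm, the tenant wins. If it is loose, there is a challenger and she wins.*

**Proof.** By Lemma 1(a), $r\ge2$. So the first entrant wins only if $U_a<1/2$, and the last only if $U_a\ge1/2$. □

Call $U$ *good* if every block other than a coin contains a loose item. If there are $m$ blocks, $U$ is good with probability at least $1-m2^{-k}$, independently of the coins. We assume that $U$ is good for the rest of this section. A block is *intact* if none of its loose items has been sold.

The auction alternates between two kinds of states. It is *walking* if the following two conditions hold.

- Buyer 1 demands a flexible item that no sincere buyer demands.
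- All active sincere buyers but one, the *walker*, are matched to distinct real items that they demand, with each unsold block item matched to its tenant.

By Lemma 1(a), no minimal over-demanded set then contains that flexible item. So every such set is over-demanded by the sincere buyers alone, and Lemma 1(b) applies to them with $w$ the walker.

**Lemma 4.** *Suppose the auction is walking and the first entry of the walker's route that is not sold out is a block $Z$. Then the next rounds sell out $Z$, with no other sale, no price change and no entry by buyer 1. If $Z$ had an unsold loose item, the walker is replaced by a tenant of $Z$. Otherwise she is unchanged.*

**Proof.** The walker demands the unsold part of $Z$, which by Lemma 1(b) is the only minimal over-demanded set. Whichever item is picked, the entrants are its tenant and the walker. A firm item goes to the tenant. A loose item goes to the walker, and its tenant becomes the walker. The new walker also demands what remains of $Z$. Buyer 1 keeps her flexible item by Lemma 2, so the argument repeats. □

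We say that the walker *sweeps* $Z$. The list $W_c$ comes last on every route that contains it, and the tenants of its blocks continue along it. Hence a walk that enters $W_c$ sells out the rest of $W_c$, and ends with a walker whose route is sold out.

The auction is *resting at stage $j$*, for $1\le j\le L$, if buyer 1 is active and the following hold.

- **(R1)** The hub is unsold and $3j-3\le\mathbf p_h\le3j$. The blocks $S_l$ with $l<j$ are sold out. The blocks $S_l$ and the coins $y_l$ with $l\ge j$ are intact.
- **(R2)** Each decoy $d_i$ is open or closed, and it is closed if $i<j$. *Open* means that $d_i$ is unsold, its price is at most 1, and $Y_i$ is intact. *Closed* means that $Y_i$ is sold out.
- **(R3)** The active sincere buyers are the tenants of unsold block items, one *holder* for each unsold decoy, and one *rival*. The holder of $d_i$ is its tenant if $d_i$ is open, and a tenant of $Y_i$ if it is closed. The rival values the unsold items by $\beta$.
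- **(R4)** The variables $z_i$ with $i<j$ have been assigned. Call an atom *true* if it is a true literal of these variables or is derived from such literals by the clauses numbered below $j$. For $l\ge j$, the block $W_{c,l}$ is sold out if $c$ is true, and intact otherwise.

Initially the auction is resting at stage 1. The next lemma describes everything that buyer 1 can bring about in a resting state.

**Lemma 5.** *Suppose the auction is resting at stage $j$. If $o\in D_1$, it stops and buyer 1 does not get $h$. Otherwise there is a unique minimal over-demanded set, consisting of*

- *$D_1$;*
- *the unsold part of $S_j$, if $h\in D_1$ and $\mathbf p_h=3j$;*
- *the unsold part of $Y_i$, for each open $d_i\in D_1$ of price 1.*

*Then buyer 1 wins an item other than $h$, or the auction returns to rest at stage $j$, or the rival wins an item of $S_j$.*

**Proof.** The rival demands $h$, together with the unsold part of $S_j$ if $\mathbf p_h=3j$. The holder of an open decoy $d_i$ demands it, together with the unsold part of $Y_i$ if its price is 1. The holder of a closed decoy gets at least $H+1$ from it and demands nothing else.

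So the sincere buyers are matched onto the unsold real items, and Lemma 1(b) with $w=1$ gives the description of $X_{min}$. If $o\in D_1$, no set is over-demanded. The block items then go to their tenants, so $h$ goes to the rival. If $o\notin D_1$, there are three cases, since $h$ is below its upper bound.

*Case I: prices rise.* Then $X_{min}$ contains no block item. An intact block other than a coin has an unsold item. So $X_{min}=D_1$, the hub rises only if $\mathbf p_h<3j$, and an open decoy rises only from 0. The auction is still resting.

*Case II: there is a lottery for a decoy.* Its price is $H$, so it is closed. The entrants are its holder and buyer 1. If the holder wins, the auction is still resting.

*Case III: there is a lottery for a block item $a$.* The only possible challenger is the rival, if $a\in S_j$, or the tenant of an open $d_i$, if $a\in Y_i$. Suppose buyer 1 does not win, and apply Lemma 3. If $a$ is firm, its tenant wins and (R1)–(R4) persist. If $a$ is loose, the challenger wins.

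It remains to treat a win by the tenant of $d_i$. She was an entrant, so $d_i\in X_{min}$ and hence $d_i\in D_1$. By Lemma 2, buyer 1 keeps demanding $d_i$. No sincere buyer demands $d_i$ until $Y_i$ is sold out, so the displaced tenant sweeps what remains of $Y_i$. The remaining tenant of $Y_i$ then becomes the holder of $d_i$, which is now closed. The auction is again resting at stage $j$. □

When the rival wins an item of $S_j$, we say that stage $j$ *fires*. When a stage $i\le q$ fires, we assign $z_i$ as follows. A chance variable is 1 if $y_i$ is firm and 0 otherwise. A choice variable is 1 if $d_i$ is closed at that moment and 0 otherwise.

**Lemma 6.** *After stage $j<L$ fires, the auction comes to rest at stage $j+1$. After stage $L$ fires, there are two possibilities.*

*(a) If $C(z)=1$, the auction stops with $\mathbf p_h=T$.*

*(b) If $C(z)=0$, it reaches a state with $\mathbf p_h=T$ in which the active sincere buyers are matched onto the unsold real items, and each demands only her own. The buyer matched to $h$ demands only $h$ as long as $\mathbf p_h\le T+1$.*

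*During these transitions buyer 1 demands $h$ and enters no lottery.*

**Proof.** The rival was an entrant, so $\mathbf p_h=3j$ and $h\in X_{min}$, whence $h\in D_1$. By Lemma 2, buyer 1 keeps demanding $h$ while its price stays put. The displaced tenant becomes the walker and sweeps what remains of $S_j$. This leaves a tenant of $S_j$ as the walker.

*Case I: $z_j$ is a chance variable.* If $y_j$ is firm, it is already sold or is swept without changing the walker. The walk then sells out $W_{z_j}$. If $y_j$ is loose, it is unsold by (R1). Its tenant becomes the walker, and the walk sells out $W_{\neg z_j}$.

*Case II: $z_j$ is a choice variable.* If $d_j$ is closed, $Y_j$ is sold out and the walk sells out $W_{z_j}$.

If $d_j$ is open, sweeping $Y_j$ leaves a tenant of $Y_j$ as the walker. She demands only $d_j$. So does the tenant of $d_j$ at prices 0 and 1, since $Y_j$ is now sold out. Thus $X_{min}=\{d_j\}$ until the price of $d_j$ is 2.

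At that price the tenant of $d_j$ also demands the unsold part $Z$ of the first block of $W_{\neg z_j}$, which is intact. By Lemma 1(b), $X_{min}=\{d_j\}\cup Z$. She draws lots against tenants of $Z$ until she wins a loose item. The tenant of $Y_j$ then becomes the holder of $d_j$. The displaced tenant becomes the walker, and the walk sells out $W_{\neg z_j}$.

*Case III: $q<j<L$.* If all atoms of $B_j$ are true, their blocks $W_{c,j}$ are sold out, and the walk sells out whatever remains of $W_{c_j}$. Otherwise the walker meets an intact block $W_{c,j}$ and is replaced by one of its tenants. The walk then sells only blocks $W_{c,l}$ with $l\le j$, which (R4) no longer constrains.

In each of these cases the last walker has a sold-out route and values the other items by $\beta$. She is the new rival, and (R1)–(R4) hold for $j+1$.

*Case IV: $j=L$.* If $out$ is true, $W_{out,L}$ is sold out. The walker is a tenant of $S_L$, so she values every unsold item at 0 and demands $o$. All other active buyers are matched, with buyer 1 matched to $h$. So no set is over-demanded, which gives (a).

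If $out$ is not true, $W_{out,L}$ is intact, and the walk ends with a walker who values the unsold items by $\beta$. All blocks $S_l$ are sold out and all decoys are closed, which gives (b). □

Call a run *complete* if $U$ is good and all $L$ stages fire with buyer 1 still active. Call it *successful* if moreover $C(z)=1$. By Lemmas 5 and 6, for good $U$ buyer 1's profit is at most 1 in a successful run and at most 0 in any other run.

Buyer 1 may enter the lottery for a coin before its stage. The last lemma shows that this gives her no foresight.

**Lemma 7.** *Fix good values $U_a$ for all items other than coins. Over all complete runs, each choice variable is a function of the earlier chance variables.*

**Proof.** Suppose two complete runs disagree on the choice variable $z_i$. Then they diverge no later than the round in which stage $i$ fires in one of them. Their first difference is a lottery with the same entrants and different winners, so it is a lottery for a coin $y_l$.

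Neither winner is buyer 1, so there are two sincere entrants. For a coin, this happens only in the walk after stage $l$ fires. Hence $l<i$. By Lemma 3, $y_l$ is firm in one run and loose in the other, so the runs disagree on $z_l$. □

## 6 Expected Profits

We can now show that the auction has almost the same value as the game. Put $\varepsilon=(T+2)\,m\,2^{-k}$.

**Theorem 1.** *In $E(G,k)$, for every rule:*

*(a) $|\mathrm{ADA}-\mathrm{val}(G)|\le\varepsilon$;*

*(b) $\mathrm{FIX}\ge\mathrm{val}_0(G)-\varepsilon$, and if $G$ has no choice variables then $\mathrm{SIN}\ge\mathrm{val}(G)-\varepsilon$;*

*(c) if the rule is ordered, then $\mathrm{FIX}\le\mathrm{val}_0(G)+\varepsilon$.*

**Proof.** *Upper bound in (a).* Buyer 1's profit never exceeds $T+1$. So every safe plan satisfies
$$\text{expected profit}\ \le\ \Pr[\text{success}]+\varepsilon. \tag{1}$$
Condition on good values $U_a$ for the items other than coins. The coins remain independent and fair. The functions of Lemma 7, extended arbitrarily, form a strategy for $G$ that wins whenever the run is successful. So $\Pr[\text{success}]\le\mathrm{val}(G)$.

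*Lower bounds.* Let $\sigma$ be a strategy for $G$. Buyer 1 reports according to a function $\hat u$, initially $u_1$. For each choice variable $z_i$, she consults $\sigma$ in the first round with $\mathbf p_h=3i-2$. If $\sigma$ prescribes 1, she *adds* $d_i$, by raising $\hat u(d_i)$ from 0 to $T+3-3i$. We explain below how she reads the chance variables. If a reading fails, she takes the variable to be 0.

This plan is safe in all runs, including those where $U$ is not good. In the rounds before $d_i$ is added, $h$ is unsold and $T+1-\mathbf p_h>T+3-3i$. So $d_i$ would not have been demanded under its new value either, and the final $\hat u$ explains the whole run.

Let $U$ be good. By Lemmas 5 and 6, while $\mathbf p_h\le T$ she demands exactly $h$ and the added decoys. Their prices rise together and stay below $H$. So she enters no lottery, and the run is complete. An added decoy $d_i$ reaches price 1 at $\mathbf p_h=3i-1$, and is closed before $\mathbf p_h$ rises again. A decoy that is not added stays open until its stage fires. Thus the choice variables take the values she intends.

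For a chance variable $z_i$, let $\ell$ be its true literal. The rounds with $\mathbf p_h=3i$ consist of $k$ lotteries for $S_i$, one for $y_i$, $k$ for each block of $W_\ell$, and one price rise. The lists $W_{z_i}$ and $W_{\neg z_i}$ have different lengths, so she reads $z_i$ by counting these rounds. She does so before she makes any later choice.

If $C(z)=1$, the auction stops at $\mathbf p_h=T$. The decoys go to their holders, so she gets $h$ and earns 1. If $C(z)=0$, her demanded items rise once more. She then demands $o$, the auction stops, and she gets $o$, because every unsold real item is the only demand of a sincere buyer.

If $U$ is not good, she loses at most $T+1$, since she never pays more for an item than its value under $\hat u$. So her expected profit is at least the winning probability of $\sigma$ minus $\varepsilon$. This proves (a).

If $\sigma$ ignores the chance variables, the plan amounts to following one value function. If there are no choice variables, that function is $u_1$. This proves (b).

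*Proof of (c).* Let buyer 1 follow $u$, and consider a complete run. Up to the firing of stage $L$, the hub rises only in resting rounds, where all of $D_1$ rises. By Lemma 2, once she demands $h$ she keeps demanding it.

Fix a choice variable $z_i$ and put $\theta=u(h)-u(d_i)$. Let $t$ be the round that raises $\mathbf p_h$ from $3i-1$ to $3i$. In that round $h\in D_1=X_{min}$.

Suppose first that $\theta\le3i-2$. If $d_i$ were open in round $t$, then $h\in D_1$ would give
$$1\ \ge\ \mathbf p_{d_i}\ \ge\ 3i-1-\theta\ \ge\ 1.$$
So $d_i$ would be demanded at price 1, and $X_{min}$ would meet $Y_i$. This is impossible in a round where prices rise. Hence $z_i=1$.

Suppose next that $\theta\ge3i-1$. At price 0, she demands $d_i$ only if $\mathbf p_h\ge\theta$. By then she demands $h$, so any resting round that raises $d_i$ also raises $h$. Hence, before stage $i$ fires, $d_i$ can rise only in round $t$. There are two cases.

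- If $\theta\ge3i$, then $d_i$ does not rise and stays open. So $z_i=0$.
- If $\theta=3i-1$, then $d_i$ rises in round $t$, and she keeps demanding both $h$ and $d_i$. In the following resting rounds, $X_{min}$ contains the unsold parts of both $S_i$ and $Y_i$, until a loose item of $S_i\cup Y_i$ is picked. We have $z_i=1$ if and only if that item lies in $Y_i$.

So far the rule was arbitrary. For an ordered rule, the item in the last case is the first loose item of $S_i\cup Y_i$ in the seller's order. In every case, then, $z_i$ depends only on $u$ and on the numbers $U_a$ of items other than coins. Conditioning on these numbers gives $\Pr[\text{success}]\le\mathrm{val}_0(G)$, and (1) finishes the proof. □

The question from the introduction can now be answered.

**Theorem 2.** *For every $r\ge1$ there is an instance with $O(r^2)$ buyers and items such that, for every ordered rule, $\mathrm{ADA}\ge1-2^{-r}$ and $\mathrm{FIX}\le2^{1-r}$.*

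**Proof.** Take $2r$ variables, the odd ones chance and the even ones choice. Let $C$ test that $z_{2l}=z_{2l-1}$ for all $l$. Then $\mathrm{val}(G)=1$ and $\mathrm{val}_0(G)=2^{-r}$. Both $L$ and $m$ are $O(r)$, so some $k=O(r)$ gives $\varepsilon\le2^{-r}$. Apply Theorem 1. □

## 7 Complexity of Manipulation and Expected Prices

We use three known facts about deciding whether $\mathrm{val}(G)\ge\lambda$, given $G$ and a rational $\lambda$.

- Without choice variables the problem is PP-complete. So is deciding whether $\mathrm{val}(G)>1/2$ [Gill, 1977].
- If all choice variables come first, it is $\mathrm{NP}^{\mathrm{PP}}$-complete [Littman *et al.*, 1998].
- For general games and any constant $0<\eta<1$, it is PSPACE-hard to distinguish $\mathrm{val}(G)=1$ from $\mathrm{val}(G)\le\eta$. This is IP = PSPACE [Shamir, 1992], in its public-coin form with perfect completeness.

**Theorem 3.** *Fix an efficient rule. Given an instance with unary price ranges and a rational $\lambda$:*

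*(a) deciding $\mathrm{SIN}\ge\lambda$ is PP-complete;*

*(b) deciding $\mathrm{FIX}\ge\lambda$ is $\mathrm{NP}^{\mathrm{PP}}$-complete;*

*(c) deciding $\mathrm{ADA}\ge\lambda$ is PSPACE-complete.*

*Moreover, for each constant $0<\eta<1/2$, it is PSPACE-hard to distinguish $\mathrm{ADA}\ge1-\eta$ from $\mathrm{ADA}\le\eta$.*

**Proof.** *Hardness.* The value of a game is a multiple of $2^{-q}$, so we may assume that its threshold is one too. Choose a polynomially bounded $k$ with $\varepsilon<2^{-q-1}$, and lower the threshold by $2^{-q-1}$. If the choice variables come first, then $\mathrm{val}_0(G)=\mathrm{val}(G)$. So Theorem 1(a,b) and $\mathrm{SIN}\le\mathrm{FIX}\le\mathrm{ADA}$ give hardness in (a) and (b). For (c) and the last claim, use games of value 1 or at most $\eta/2$, and take $\varepsilon\le\eta/2$.

*Membership in (a).* A run has at most $n$ lotteries, each with at most $n$ entrants. So for any given value function, $(n!)^n$ times the expected profit is a sum, over sequences of winners, of integers computable in polynomial time. Comparing such a sum with a threshold is in PP [Fenner *et al.*, 1994].

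*Membership in (b).* Let $P=\max_a\overline{\mathbf p}_a$. Sort the distinct values of $u$, and shrink to $P+1$ every larger gap between consecutive values. This changes no comparison between $u(a)-\mathbf p_a$ and $u(b)-\mathbf p_b$. So an optimal $u$ can be guessed with polynomially many bits and checked as in (a).

*Membership in (c).* Search the tree of histories depth first, averaging at lotteries. At buyer 1's turns, maximize over the reports that keep her history consistent with some value function. Consistency is a system of integer difference constraints, which can be tested in polynomial time. Every consistent history has a consistent continuation, so the search ranges over exactly the safe plans. The tree has polynomial depth, and all expectations have common denominator $(n!)^n$. □

The conjecture of [Huang *et al.*, 2014] concerns *finding* an optimal value function. It needs a separate argument, because evaluating a given value function is already hard.

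**Theorem 4.** *For every efficient rule, finding a value function that attains FIX is PP-hard, and hence NP-hard, under deterministic polynomial-time reductions with one query.*

**Proof.** Take a circuit on $l$ inputs that accepts a fraction $\rho$ of them. We will decide whether $\rho>1/2$. Put $\tau=1/2+2^{-l-1}$ and $\gamma=2^{-l-3}$.

Build a game whose only choice variable is $z_1$, followed by $l+3$ chance variables. Arrange that it is won with probability $v_1=(3+\rho)/4$ if $z_1=1$, and with probability $v_0=(3+\tau)/4$ if $z_1=0$. Then $|v_1-v_0|\ge\gamma$, and $v_1>v_0$ if and only if $\rho>1/2$.

Choose $k$ with $\varepsilon<\gamma/4$, and let $u$ attain FIX. By Theorem 1(b) and (1),
$$\Pr[\text{success}]\ >\ \max(v_0,v_1)-\gamma/2\ >\ 2/3. \tag{2}$$

Simulate MAPR with $u$ up to its first lottery. There is one, since success is possible, and the simulation is deterministic. The lottery occurs in a resting round of stage 1 and has at most three entrants. If buyer 1 were an entrant, she would win with probability at least $1/3$, contradicting (2). So the entrants are a tenant and a challenger, and the item lies in $S_1$ or $Y_1$.

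With probability $1/2$ this item is loose. That forces $z_1=0$ if it lies in $S_1$, and $z_1=1$ if it lies in $Y_1$. By Lemma 7, the value of $z_1$ in complete runs does not depend on the coins. If the forced value were the worse one, we would therefore have
$$\Pr[\text{success}]\ \le\ (v_0+v_1)/2\ \le\ \max(v_0,v_1)-\gamma/2,$$
contradicting (2). So $\rho>1/2$ if and only if the first lottery is for an item of $Y_1$. □

The case $\theta=3i-1$ in the proof of Theorem 1(c) lets the seller make buyer 1's choices for her. This is why Theorem 2 assumes an ordered rule. It also shows how much depends on the pick in step 4.

**Theorem 5.** *Let all buyers be sincere. Given an instance and an item, it is PSPACE-hard to approximate the largest expected price of that item over all rules to within any additive constant below $1/2$. The same holds for the smallest expected price.*

**Proof.** In $E(G,k)$, change buyer 1's true value for each decoy $d_i$ to $T+2-3i$. Following these values is a safe plan, so Section 5 applies. In resting rounds her best profit is at least 1, so she demands neither $o$, nor a block item, nor a decoy of price $H$. Hence every run with good $U$ is complete. As in the proof of Theorem 1, the final price of $h$ is $T$ if $C(z)=1$, and $T+1$ otherwise.

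Every choice variable has $\theta=3i-1$. So the seller sets $z_i=1$ by picking items of $Y_i$ first, and $z_i=0$ by picking items of $S_i$ first. The seller sees the earlier coins and can thus play any strategy for $G$. By Lemma 7, no rule does better.

Since $0\le\mathbf p_h\le H$ in all runs, the smallest expected price of $h$ is within $\varepsilon$ of $T+1-\mathrm{val}(G)$. Likewise, the largest is within $\varepsilon$ of $T+\mathrm{val}(G')$, where $G'$ is $G$ with its circuit negated. Both claims now follow from the third fact above. □

## 8 Conclusion

Because MAPR draws lots, a buyer can pass every consistency test without being committed to one value function. Under ordered rules, this freedom can account for almost all of her attainable profit. Under every efficient rule, it takes the manipulation problem from $\mathrm{NP}^{\mathrm{PP}}$-complete to PSPACE-complete.

Three questions remain. Our reductions use many buyers, so they do not settle the complexity for a fixed number of buyers. They mix fixed and flexible prices, and we do not know whether the additive separation survives when all prices are fixed. Finally, Theorem 2 gives a ratio of $2^{\Omega(\sqrt n)}$ between ADA and FIX, and the worst possible ratio is unknown to us.
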